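\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\wt}{\widetilde}
\newcommand{\frob}{{\rm Frob}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Pruning Re-Sampled Neural Networks\\ by Rounding toward Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random ReLU network can be pruned to approximate a given target network.
Chijiwa et al.~\cite{chijiwa} stated that drawing each weight $R$ times divides the required width by $R^2$, down to twice the width of the target.
We show that their theorem is false as printed, for two independent reasons, and we give a short proof of a corrected version.
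The corrected theorem contains the printed one, with the same constants and for every $R$, whenever no hidden layer of the target is narrower than the input and the failure probability is not exponentially small in the width.
Neither restriction can be deleted.
The proof rounds each weight of an exact representation of the target toward zero.
Every pruned block is then norm-nonincreasing, and the analysis reduces to a sum of two exponential random variables.
\end{abstract}

\section{Introduction}

The strong lottery ticket hypothesis \cite{ramanujan}, a strengthening of a conjecture of Frankle and Carbin \cite{frankle}, predicts that pruning alone can turn a large random network into an accurate one.
Malach et al.~\cite{malach} proved it for random networks that are twice as deep as the target and polynomially wider.
The polynomial factor was later lowered to a logarithmic one \cite{pensia,orseau}.

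Chijiwa et al.~\cite{chijiwa} proposed to redraw weights while pruning, in an algorithm called IteRand.
Their main theorem says that $R$ draws per weight reduce a polynomial width bound by the factor $R^2$, so that twice the target width suffices for large $R$.
Their argument climbs through five lemmas, from a single number to a full matrix, and ends with an induction that tracks the error together with the growth of the activations.

However, that theorem cannot be proved in the generality in which it is stated.
It fails for very small failure probabilities, even for the target $f(x)=x$.
It also fails when the input is much wider than the hidden layers.
We give both counterexamples in Section~\ref{sec:counter}.

In this paper, we repair these two points and prove the resulting theorem by a shorter route.
The idea is to assign an ideal value to each weight and to take the best available sample \emph{between zero and that value}.
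One deterministic lemma then handles all widths and depths at once, and one scalar lemma handles the randomness.
A union bound gives an error estimate for all parameter values (Theorem~\ref{thm:bound}).
One further use of Markov's inequality recovers the $R^2$ law of \cite{chijiwa} with its original constant (Theorem~\ref{thm:main}).
No result from the literature on pruning or subset sums is used.

\section{Background}\label{sec:background}

In this section, we fix the model and recall the statement under discussion.

\paragraph{Notation and setup.}
Write $\sigma$ for the ReLU function and $\odot$ for the entrywise product.
The target is
\[
f(x)=F_l\,\sigma(F_{l-1}\,\sigma(\cdots \sigma(F_1x)\cdots)),
\qquad F_i\in\mathbb{R}^{d_i\times d_{i-1}},\quad \norm{F_i}_\frob\le 1 .
\]
The random network has $2l$ matrices $G_j\in\mathbb{R}^{\wt d_j\times\wt d_{j-1}}$, where $\wt d_{2i}=d_i$.
Binary masks $M=(M_1,\dots,M_{2l})$ turn it into
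\[
g_M(x)=(G_{2l}\odot M_{2l})\,\sigma(\cdots\sigma((G_1\odot M_1)x)\cdots).
\]
We call the pair $(G_{2i-1},G_{2i})$ the $i$-th \emph{block}.
For a failure probability $\delta\in(0,1)$, put
\[
L_i=\log\frac{2l\,d_{i-1}d_i}{\delta},
\qquad
n_i=\Big\lfloor\frac{\wt d_{2i-1}}{2d_{i-1}}\Big\rfloor .
\]

\paragraph{Re-sampling.}
The re-sampling assumption of \cite{chijiwa} lets each weight be redrawn at most $R-1$ times.
We formalize it as the proofs there do (Proposition~4.3 and Lemma~A.5 of \cite{chijiwa}).
Each weight comes with $R$ samples from $U[-1,1]$, all samples are independent, and the weight may be set to any one of its samples.
A \emph{pruned network} $g_M$ consists of such a choice for every weight, together with the masks.
Thus each weight has $R+1$ options: its samples and $0$.

\begin{claim}[stated as Theorem 4.1 in \cite{chijiwa}]\label{claim}
Let $\epsilon>0$, and suppose that
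\begin{equation}\label{eq:printed}
\wt d_{2i-1}\ \ge\ 2d_{i-1}\Big\lceil\frac{64\,l^2\,d_{i-1}^2\,d_i}{\epsilon^2R^2}\,L_i\Big\rceil
\qquad(1\le i\le l).
\end{equation}
Then, with probability at least $1-\delta$, some pruned network satisfies
\begin{equation}\label{eq:goal}
\norm{f(x)-g_M(x)}_2\le\epsilon\quad\text{whenever }\norm{x}_\infty\le1 .
\end{equation}
In particular, the width $\wt d_{2i-1}=2d_{i-1}$ suffices when $R>8l\,d_{i-1}\sqrt{d_iL_i}/\epsilon$.
\end{claim}

\section{Method}\label{sec:method}

In this section, we construct the pruned network.
The blocks are treated separately, so we fix $i$ and write
\[
p=d_{i-1},\qquad q=d_i,\qquad n=n_i\ge1,\qquad L=L_i,\qquad F_i=(w_{kj}).
\]

\paragraph{Ideal weights.}
For each input $j\le p$ and each sign $s=\pm1$, reserve a group $H_{j,s}$ of $n$ hidden neurons of the block, the $2p$ groups being disjoint.
For $h\in H_{j,s}$, the weight from input $j$ to $h$ has \emph{ideal value} $s$, and the weight from $h$ to output $k$ has ideal value $sw_{kj}$.
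All other weights of the block are pruned.
These values come from the identity $wx=w\sigma(x)-w\sigma(-x)$, as in \cite{chijiwa}.

\paragraph{Rounding toward zero.}
A weight with ideal value $c$ takes, among its options that lie in the closed segment from $0$ to $c$, the one nearest to $c$.
Such an option always exists, since $0$ is one.
Denote the resulting weights into and out of $h\in H_{j,s}$ by $u_h$ and $v_{kh}$, and define the \emph{cost} of the path $j\to h\to k$ by
\[
T_{kh}=\frac R2\,|s-u_h|+\frac R2\,|sw_{kj}-v_{kh}| .
\]

\paragraph{Keeping the cheapest path.}
For each triple $(k,j,s)$, keep $v_{kh}$ for one $h\in H_{j,s}$ of least cost, and prune the other weights from $H_{j,s}$ to $k$.
This step does not alter any $u_h$, so different outputs do not interfere.
The quality of the block is recorded in the $q\times p$ matrix $X=X^{(i)}$ with entries
\[
X_{kj}=\max_{s=\pm1}\ \min_{h\in H_{j,s}}T_{kh}.
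\]

\section{Theoretical justification}\label{sec:theory}

In this section, we state our results and prove them for the network of Section~\ref{sec:method}.

\subsection{Main results}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\epsilon>0$, $\delta\in(0,1)$ and $R\ge1$.
Suppose that, for $1\le i\le l$,
\[
\text{\rm(a)}\quad \wt d_{2i-1}\ \ge\ 2d_{i-1}\Big\lceil\frac{64\,l^2\,d_0\,d_{i-1}\,d_i}{\epsilon^2R^2}\,L_i\Big\rceil,
\qquad\qquad
\text{\rm(b)}\quad \wt d_{2i-1}\ \ge\ 2L_i .
\]
Then, with probability at least $1-\delta$, some pruned network satisfies
$\norm{f(x)-g_M(x)}_2\le\epsilon\norm{x}_2/\sqrt{d_0}$ for all $x$, and hence satisfies Eq.~\eqref{eq:goal}.
\end{theorem}

This differs from Claim~\ref{claim} in two places: one factor $d_{i-1}$ has become $d_0$, and (b) has been added.
If $d_0\le d_{i-1}$ for all $i$, then Eq.~\eqref{eq:printed} implies (a).
For such targets, Claim~\ref{claim} therefore holds as printed, including its last sentence, as soon as
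$\delta\ge 2l\,d_{i-1}d_i\,e^{-\wt d_{2i-1}/2}$ for all $i$.
For example, with $l=10$ and all $d_i=100$, this covers every $\epsilon$, every $R$ and every $\delta\ge10^{-38}$.

On the Euclidean unit ball, which is the domain used in \cite{malach,pensia}, Eq.~\eqref{eq:printed} and (b) suffice for every architecture: apply the theorem with $\epsilon\sqrt{d_0}$ in place of $\epsilon$.

Our second result has no side condition. Put $\tau(z)=z+\sqrt{2z}$.

\begin{theorem}\label{thm:bound}
Let $\delta\in(0,1)$, $R\ge1$, and $\wt d_{2i-1}\ge2d_{i-1}$ for all $i$.
With probability at least $1-\delta$, some pruned network satisfies
\[
\norm{f(x)-g_M(x)}_2\ \le\ \frac{2\norm{x}_2}{R}\sum_{i=1}^l\sqrt{d_{i-1}d_i}\;\tau(L_i/n_i)
\qquad\text{for all }x .
\]
In particular, for any $\epsilon$ and $\delta$, the widths $\wt d_{2i-1}=2d_{i-1}$ suffice for Eq.~\eqref{eq:goal} once
$R\ge 2l\sqrt{d_0d_{i-1}d_i}\;\tau(L_i)/\epsilon$ for all $i$.
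\end{theorem}

So the qualitative conclusion of \cite{chijiwa}, that enough re-sampling makes double width sufficient, is true without exception.

\subsection{Two lemmas}

The first lemma is deterministic.

\begin{lemma}\label{lem:det}
For all $x$, we have $\norm{f(x)-g_M(x)}_2\le\frac2R\norm{x}_2\sum_{i=1}^l\norm{X^{(i)}}_\frob$.
\end{lemma}

\begin{proof}
Let $B_i(y)=(G_{2i}\odot M_{2i})\,\sigma((G_{2i-1}\odot M_{2i-1})y)$.
The path $h$ kept for $(k,j,s)$ contributes
\[
v_{kh}\,\sigma(u_hy_j)=w^s_{kj}\cdot s\,\sigma(sy_j),
\qquad\text{where } w^s_{kj}=s\,v_{kh}\,|u_h| ,
\]
to the $k$-th coordinate of $B_i(y)$.
Because we rounded toward zero, $|w^s_{kj}|\le|w_{kj}|$, and
\[
|w_{kj}-w^s_{kj}|\le|w_{kj}-sv_{kh}|+(1-|u_h|)\le\tfrac2R X_{kj}.
\]
Now $s\,\sigma(sy_j)$ equals $y_j$ when $s$ is the sign of $y_j$, and is $0$ otherwise (give $0$ the sign $+1$).
Hence $B_i(y)=W_y\,y$, where $W_y$ has entries $w_{kj}^{\operatorname{sgn}y_j}$.
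Bounding the Frobenius norms of $W_y$ and $F_i-W_y$ entry by entry, we get
\begin{equation}\label{eq:block}
\norm{B_i(y)}_2\le\norm{y}_2,
\qquad
\norm{F_iy-B_i(y)}_2\le\tfrac2R\norm{X^{(i)}}_\frob\norm{y}_2 .
\end{equation}
Starting from $z_0=\wt z_0=x$, let $z_i=\sigma(F_iz_{i-1})$ and $\wt z_i=\sigma(B_i(\wt z_{i-1}))$, omitting $\sigma$ when $i=l$.
Since $\sigma$ is $1$-Lipschitz and fixes $0$, Eq.~\eqref{eq:block} gives $\norm{\wt z_i}_2\le\norm{x}_2$ and
\begin{align*}
\norm{z_i-\wt z_i}_2
&\le\norm{F_i(z_{i-1}-\wt z_{i-1})}_2+\norm{F_i\wt z_{i-1}-B_i(\wt z_{i-1})}_2\\
&\le\norm{z_{i-1}-\wt z_{i-1}}_2+\tfrac2R\norm{X^{(i)}}_\frob\norm{x}_2 .
\end{align*}
Summing over $i$ proves the lemma.
\end{proof}

The second lemma concerns a single entry of $X$.

\begin{lemma}\label{lem:prob}
For all $k,j$ and $y\ge0$, we have $\PP\big(X_{kj}>\tau(y/n)\big)\le2e^{-y}$.
Moreover, $\EE\,e^{nX_{kj}/2}\le8^n$.
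\end{lemma}

\begin{proof}
A rounded weight misses its ideal value $c\in[-1,1]$ by more than $2t/R$ only if $|c|>2t/R$ and all $R$ samples avoid the interval of length $2t/R$ that runs from $c$ toward $0$.
This has probability at most $e^{-t}$, since each sample hits the interval with probability $t/R$.
So $T_{kh}$ is stochastically dominated by a sum of two independent standard exponential variables, and
\[
\PP(T_{kh}>t)\le(1+t)e^{-t},\qquad \EE\,e^{T_{kh}/2}\le4 .
\]
For $t=\tau(z)$ we have $1+t=1+\sqrt{2z}+z\le e^{\sqrt{2z}}$, and thus $\PP(T_{kh}>\tau(z))\le e^{-z}$.
For fixed $(k,j,s)$, the $n$ paths share no weight, so their costs are independent.
Taking $z=y/n$ and adding the bounds for the two signs gives the first assertion.
The second follows from
$e^{nX_{kj}/2}\le\sum_s\prod_{h\in H_{j,s}}e^{T_{kh}/2}$ and $2\cdot4^n\le8^n$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
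By Lemma~\ref{lem:prob} with $y=L$ and a union bound over the entries, each block satisfies
\begin{equation}\label{eq:union}
\norm{X}_\frob\le\sqrt{pq}\;\tau(L/n)
\end{equation}
except with probability at most $2pq\,e^{-L}=\delta/l$.
Now apply Lemma~\ref{lem:det}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a block and put $z=L/n$.
Condition (a) gives $\frac2R\cdot4\sqrt{pqz}\le\epsilon/(l\sqrt{d_0})$.
By Lemma~\ref{lem:det}, it suffices to show that $\norm{X}_\frob^2\le16pqz$ except with probability at most $2pq\,e^{-L}=\delta/l$.

If $z\le6$, then $\tau(z)\le(\sqrt6+\sqrt2)\sqrt z\le4\sqrt z$, and Eq.~\eqref{eq:union} is enough.

If $z>6$, we use $\norm{X}_\frob^2\le\max_{k,j}X_{kj}\cdot\sum_{k,j}X_{kj}$.
Here $L>6$ and $\tau(\frac{13}{12}z)\le(\frac{13}{12}+\frac{\sqrt{13}}6)z\le\frac74z$, so Lemma~\ref{lem:prob} gives
\[
\PP\Big(\max_{k,j}X_{kj}>\tfrac74z\Big)\le2pq\,e^{-13L/12}\le2pq\,e^{-L-1/2}.
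\]
The column averages $\bar X_j=\frac1q\sum_kX_{kj}$ depend on disjoint sets of weights, so they are independent.
By convexity and Lemma~\ref{lem:prob}, $\EE\,e^{n\bar X_j/2}\le8^n$.
Condition (b) gives $2L\le\wt d_{2i-1}<2p(n+1)\le4np$.
Markov's inequality now yields
\[
\PP\Big(\sum_{k,j}X_{kj}>9pq\Big)
=\PP\Big(\sum_j\bar X_j>9p\Big)
\le\big(8e^{-9/2}\big)^{np}\le e^{-2.4np}\le e^{-1.2L}\le e^{-L-1}.
\]
Since $\frac74\cdot9<16$ and $2e^{-1/2}+e^{-1}<2$, the proof is complete.
\end{proof}

\section{Counterexamples}\label{sec:counter}

In this section, we show that Claim~\ref{claim} is false, and that it remains false if only one of our two changes is made.
Both examples allow every choice of samples and masks, so they also apply to any more restrictive rule for re-sampling.

\subsection{Small failure probability}

\begin{proposition}\label{prop:delta}
Let $l=d_0=d_1=1$, $f(x)=x$, $\wt d_1=2$ and $\epsilon\in(0,1)$.
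With probability at least $e^{-2\epsilon R}$, no pruned network satisfies Eq.~\eqref{eq:goal}.
\end{proposition}

\begin{proof}
A pruned network has the form $v_1\sigma(u_1x)+v_2\sigma(u_2x)$ with all coefficients in $[-1,1]$.
Eq.~\eqref{eq:goal} at $x=-1$ forces some $u_h$ to be negative.
So at most one neuron is active at $x=1$, and Eq.~\eqref{eq:goal} at $x=1$ forces an outgoing weight to be at least $1-\epsilon$.
The $2R$ samples of the outgoing weights all miss $[1-\epsilon,1]$ with probability $(1-\epsilon/2)^{2R}\ge e^{-2\epsilon R}$.
\end{proof}

Take $R\ge160/\epsilon$ and $\delta=4e^{-\epsilon^2R^2/64}$.
Then $R>8\sqrt{L_1}/\epsilon$, so Claim~\ref{claim} permits $\wt d_1=2$.
But $\delta\le4e^{-2.5\epsilon R}<e^{-2\epsilon R}$, which contradicts the proposition.
Since (a) coincides with Eq.~\eqref{eq:printed} here, condition (b) cannot be deleted.

The proposition also shows that width $2$ requires $R\ge\log(1/\delta)/(2\epsilon)$.
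For $\delta\le1/2$, this matches the last sentence of Theorem~\ref{thm:bound} up to an absolute constant.

The corresponding gap in \cite{chijiwa} is in Proposition~4.3 and Lemma~A.4.
There, the $R^2$ pairs of samples available to a path are treated as independent trials, although they are formed from only $2R$ samples.

\subsection{Wide input}

\begin{proposition}\label{prop:wide}
Let $l=2$, $d_1=1$, $d_2=2$, $\wt d_3=m$ and $\epsilon\in(0,1)$.
For all $d_0$, $\wt d_1$ and $R$, there is a target for which a pruned network satisfying Eq.~\eqref{eq:goal} exists with probability at most $(R+1)^{3m}\epsilon/(2\sqrt{d_0})$.
\end{proposition}

\begin{proof}
Let $\mathbf 1=(1,\dots,1)^T$, $F_1=\mathbf 1^T/\sqrt{d_0}$ and $F_2=(\cos\theta,\sin\theta)^T$.
Then $f(\mathbf 1)=\sqrt{d_0}\,(\cos\theta,\sin\theta)^T$.
Fix all samples.
The second block has $3m$ weights, receives a nonnegative scalar, and is positively homogeneous.
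Hence all possible values of $g_M(\mathbf 1)$ lie on at most $(R+1)^{3m}$ rays from the origin, which do not depend on $\theta$.
A given ray comes within $\epsilon$ of $f(\mathbf 1)$ only for $\theta$ in an arc of length $2\arcsin(\epsilon/\sqrt{d_0})\le\pi\epsilon/\sqrt{d_0}$.
The stated bound therefore holds on average over a uniform $\theta\in[0,2\pi)$, and so it holds for some fixed $\theta$.
\end{proof}

Fix any $\epsilon,\delta\in(0,1)$ and any $R$.
For $i=2$, neither Eq.~\eqref{eq:printed} nor (b) involves $d_0$, so a single $m$ satisfies both for every $d_0$.
Choose $\wt d_1$ large enough to satisfy both for $i=1$.
The success probability tends to $0$ as $d_0\to\infty$.
Thus Claim~\ref{claim} fails even under (b), and the widths of the later blocks must depend on $d_0$.

The corresponding gap in \cite{chijiwa} is in the final induction of Appendix~A.
It bounds the Euclidean norm of the target's activations by $1$, whereas $\norm{x}_\infty\le1$ gives only $\sqrt{d_0}$.

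\section{Related work}

\paragraph{Strong lottery tickets.}
Doubling the depth, imitating a weight by two paths with one input each, and adding up the errors layer by layer are due to Malach et al.~\cite{malach}.
Orseau et al.~\cite{orseau} gave a general lemma for propagating entrywise errors, and their decomposition of a weight also approaches it from below.
Pensia et al.~\cite{pensia} share hidden neurons between outputs, and reach logarithmic overhead through Lueker's theorem on random subset sums \cite{lueker}.
The re-sampling model and our layout of ideal weights are taken from Chijiwa et al.~\cite{chijiwa}.
Our contribution is the rounding rule with its analysis, together with the counterexamples.
We know of no other proof or earlier correction of Claim~\ref{claim}.

\paragraph{Additional freedom in the weights.}
Aladago and Torresani \cite{slot} train networks by selecting one of several random values for each connection.
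Xiong et al.~\cite{xiong} reduce the required width by allowing bounded perturbations of the initial weights.

\paragraph{Probabilistic tools.}
The function $z+\sqrt{2z}$ is the usual form of a gamma-type deviation bound \cite{blm}.
Using convexity to bound the exponential moment of an average of dependent variables goes back to Hoeffding \cite{hoeffding}.

\section{Limitations}

(1) We do not prove Claim~\ref{claim} for all parameters, because it is false.
We have also not determined the exact set of parameters for which it holds: condition (b) and the dependence on $d_0$ cannot be removed, but they may not be optimal.
(2) As in the proofs of \cite{chijiwa}, the sample used by a weight is chosen with knowledge of the target and of all $R$ samples.
The theorems assert existence and say nothing about what IteRand finds.
Likewise, our counterexamples have no bearing on the experiments of \cite{chijiwa}.
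(3) For $R=1$ our overhead is polynomial, and so is larger than that of \cite{pensia}.

\section{Conclusion}

In this paper, we corrected the approximation theorem for pruning with re-sampling and proved it from two elementary lemmas.
Rounding toward zero prevents the activations from growing, and bounds the error of a path by two exponential variables.
The $R^2$ saving stated by Chijiwa et al.\ survives with its constant once the input dimension is accounted for and exponentially small failure probabilities are excluded.
Twice the target width suffices in every case when $R$ is large enough.

\end{document}
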